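# Ghost Couplings: The Exact Value of Unpaired Data for Relation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation between two outcomes is often shared by many contexts, each with its own marginals, a few paired observations and many unpaired ones. We determine how much the unpaired observations can improve estimation of the relation on finite outcome spaces. With $N$ contexts and $u$ unpaired observations per endpoint in each, one expects the known-marginal variance to become attainable as $u\to\infty$. This is false. As long as $u=o(\log N)$, the local minimax variance stops at a strictly larger value, which we compute exactly. It is determined by the negative and complex solutions of the Sinkhorn equations, which we call ghost couplings. The known-marginal variance becomes attainable once $u$ exceeds a constant multiple of $\log N$. With one pair per context and a generic kernel, no fixed number of unpaired observations identifies the relation. For large batches, we give a spectral formula for the gain from unpaired data and an exactly unbiased correction that achieves it.

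## 1 Introduction

Markets, patients and operating conditions differ in how their outcomes are distributed, even when the rule that links the outcomes is the same. Pairs are usually scarce in each such context, while separate observations of the two endpoints are cheap. The separate observations carry no information about the relation by themselves. They do reveal the marginals against which the pairs must be read.

PACT (Anonymous, 2026) uses them by calibrating a shared score to the pooled empirical marginals of each group. Its authors derive the first-order bias of this objective and cancel it with a split jackknife. In their ablations, adding unpaired data to the objective often makes the result worse. They close by asking how endpoint data can be made to improve relation estimation. Behind this lies a question about all methods: what is the largest possible improvement, and how much unpaired data does it take?

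The answer depends on solutions that calibration normally discards. The Sinkhorn equations have one positive solution and, typically, many negative or complex ones. A statistic that is unbiased at the positive solution for all marginals must also be unbiased at the others. Unpaired data cannot separate these solutions, because they have the same marginals. We show that this algebraic constraint limits every estimator, biased or not, until the number of unpaired observations per context reaches order $\log N$. Our contributions are:

1. **The exact minimax variance.** We compute it for fixed $u$, for $1\ll u\ll\log N$, and for $u\ge C\log N$. The middle regime is a plateau set by the ghost couplings. For every analytic score family and almost every locally identified parameter, it is strictly worse than knowing the marginals (Theorem 1).
2. **The need for a second pair.** With one pair per context and a generic kernel, all parameters within distance $C^{-u-1}$ of the truth are observationally equivalent. No one-pair loss is consistent for all marginals (Theorem 2).
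3. **The optimal use of unpaired data in large batches.** In the regime analyzed by PACT, we compute the information gain and attain it by adding an explicit control variate to the conditional score (Theorem 3).

## 2 Related Work

**Paired and unpaired learning.** Persiianov et al. (2026) connect semi-supervised likelihood with inverse entropic transport. Sei & Yano (2026) and Anonymous (2026) analyze likelihoods under empirical marginal constraints. Bickel et al. (1991) give efficiency bounds when the marginals are known, and Tran & Li (2026) use unpaired data for inference on canonical directions. In our setting each context has its own unknown marginals, and the lower bounds cover all procedures.

**Incidental parameters.** Our model is of the type introduced by Neyman & Scott (1948). Without unpaired data, the efficiency of conditional likelihood in such mixtures is classical (Lindsay, 1983; Hahn, 1997). The information lost by conditioning in $2\times2$ tables is studied by Plackett (1977) and in arXiv:2612.40759. The projection in Theorem 1(a) is functional differencing (Bonhomme, 2012), and we claim no novelty for that part. Chamberlain (2010) proves zero-information results for binary panels. Chernozhukov et al. (2013) obtain exponentially shrinking identified sets, and Dhaene & Weidner (2023) study approximately unbiased moment conditions. One step of Theorem 3 uses the second-order score projection of Waterman & Lindsay (1996).

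**Algebraic statistics and moment matching.** The number of complex Sinkhorn solutions is a maximum likelihood degree (Catanese et al., 2006; Améndola et al., 2019). Its dependence on the minors of the kernel, including the count in Theorem 2, is known (Clarke et al., 2024). Ideals of unbiased statistics go back to Linnik (1968); McCormack (2025) gives a recent algebraic treatment of unbiased tests. Our lower bound uses the duality between polynomial inequalities and moment matching (Wu & Yang, 2016). A $\log N$ scale also arises in learning populations of binomial parameters (Vinayak et al., 2019). The estimator in Theorem 1(c) follows the Taylor construction of Koltchinskii & Li (2023). We know of no earlier result in which the non-positive critical points of a likelihood determine a minimax variance.

## 3 Ghost Couplings and the Limits of Relation Learning

### 3.1 Preliminary

**Calibration.** Outcomes lie in $[m]\times[n]$ with $m,n\ge2$. We write marginals in free coordinates $r=(p_{1:m-1},q_{1:n-1})$. Let $\Omega$ be the set of $r$ for which all $p_i,q_j\ge\beta$, where $0<\beta<1/\max(m,n)$.

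The score matrix $S_\theta$ is real analytic in $\theta$ on a connected open subset of $\mathbb R^d$. Its entrywise exponential is the kernel $k_\theta$. Calibration gives the unique positive table
$$\Pi_\theta(r)=\operatorname{diag}(a)\,k_\theta\operatorname{diag}(a')$$
with marginals $r$. This table is real analytic in $(\theta,r)$.

**Sampling.** Each of $N$ independent contexts draws unobserved marginals $r$ from an unknown law $\mu$ on $\Omega$. It then produces a batch $B$ of independent observations:

- $b$ pairs $Z=(Z_1,\dots,Z_b)$ from $\Pi_\theta(r)$;
- $u$ draws $\tilde x_j$ from $p$ and $u$ draws $\tilde y_j$ from $q$.

Let $A_t$ and $V_j$ be the vectors of endpoint indicators of $Z_t$ and $(\tilde x_j,\tilde y_j)$, with the last categories dropped. Both have mean $r$.

We work at a point $(\theta_0,\mu_0)$ and make two assumptions throughout:

- The law $\mu_0$ has a continuous density $g$ on $\mathbb R^{m+n-2}$.
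- For $w\ne0$, the derivative $F=w^\top\nabla_\theta S_{\theta_0}$ is not additive, that is, not a sum of a row function and a column function.

We omit $\theta_0$ from subscripts. The symbol $\mathbb E$ averages over $(r,B)$ at this point, and $\mathbb E_r$ conditions on $r$.

**Information.** If the marginals were revealed, the score and information would be
$$s=\sum_{t=1}^b\nabla_\theta\log\Pi_\theta(r)(Z_t)\Big|_{\theta_0},\qquad \mathcal I_{\rm or}=\mathbb E\,ss^\top\succ0.$$

Call a real statistic $T(B)$ *unbiased at $\theta$* if its mean under $\Pi_\theta(r)$ is zero for every $r\in\Omega$. These statistics form a space $\mathcal U_u(\theta)$. It contains the gradient coordinates of every smooth loss that is consistent for all marginals.

Let $s_u$ be the $L^2$ projection of $s$ onto $\mathcal U_u(\theta_0)$, and put $\mathcal I_u=\mathbb E\,s_us_u^\top$. When $u=0$, the row and column counts are complete and sufficient for $r$. Hence $\mathcal U_0$ consists of the statistics with mean zero given these counts, and $s_0$ is the conditional-likelihood score.

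**Risk.** Fix $v\in\mathbb R^d$ and consider
$$\inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le\varepsilon,\ \|d\mu/d\mu_0-1\|_\infty\le\varepsilon}\ \mathbb E_{\theta,\mu}\min\{N\langle v,\hat\theta-\theta\rangle^2,\ 1/\varepsilon\}.\tag{1}$$
We say that the *local minimax variance* is $\mathsf V$ if the upper and lower limits of (1) as $N\to\infty$ both tend to $\mathsf V$ as $\varepsilon\to0$. Here $b$ is fixed and $u$ may depend on $N$.

We call $\theta_0$ *regular* if two conditions hold:

- For each $u$, $\dim\mathcal U_u(\theta)$ is constant near $\theta_0$.
- Every $2\times2$ minor of $k_\theta$ that vanishes at $\theta_0$ vanishes for all $\theta$.

Almost every parameter is regular (Appendix B.1).

### 3.2 Ghost couplings

Allow the scaling factors to be complex:
$$\mathcal V=\{\operatorname{diag}(a)\,k\operatorname{diag}(a'):a\in\mathbb C^m,\ a'\in\mathbb C^n\},\qquad \mathcal G(r)=\{W\in\mathcal V:W\mathbf 1=p,\ W^\top\mathbf 1=q\}.$$
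For almost every $r$, the set $\mathcal G(r)$ is finite. It contains $\Pi(r)$, and we call its other members *ghost couplings*. They have the correct marginals and cross-ratios, but some of their entries are negative or non-real.

Each $W\in\mathcal G(r)$ has a formal likelihood ratio
$$\lambda_W(Z)=\prod_{t=1}^b\frac{W(Z_t)}{\Pi(r)(Z_t)}.$$
Let $\mathcal E_r$ be the span of the real and imaginary parts of these ratios. Let $s_{\rm gh}$ be the residual of $s$ after projection onto $\mathcal E_r$ in $L^2(\Pi(r)^{\otimes b})$. The *ghost information* is $\mathcal I_{\rm gh}=\mathbb E\,s_{\rm gh}s_{\rm gh}^\top$.

It has a closed form. Put
$$\sigma_W=\sum_{ij}(W-\Pi(r))_{ij}\nabla_\theta S_{ij},\qquad \Gamma_{WW'}=\Big(\sum_{ij}\frac{\overline{W_{ij}}\,W'_{ij}}{\Pi(r)_{ij}}\Big)^b.$$
Then $\Gamma$ is the Gram matrix of the ratios. Also $\mathbb E_r[\lambda_Ws]=b\sigma_W$, because $W-\Pi(r)$ annihilates additive functions. With $\Gamma^+$ the pseudoinverse,
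$$\mathcal I_{\rm gh}=\mathcal I_{\rm or}-b^2\int\sum_{W,W'\in\mathcal G(r)}\sigma_W\,(\Gamma^+)_{WW'}\,\sigma_{W'}^*\ d\mu_0(r).\tag{2}$$

### 3.3 The minimax variance

**Theorem 1 (Value of unpaired data).** *Let $\theta_0$ be regular. There is a constant $C$ such that the local minimax variance equals*

- *(a) $v^\top\mathcal I_u^{-1}v$, if $b\ge2$ and $u$ is fixed;*
- *(b) $v^\top\mathcal I_{\rm gh}^{-1}v$, if $b\ge2$, $u\to\infty$ and $u=o(\log N)$;*
- *(c) $v^\top\mathcal I_{\rm or}^{-1}v$, if $b\ge1$ and $u\ge C\log N$.*

*For every $b\ge1$, the matrices $\mathcal I_u$ increase to $\mathcal I_{\rm gh}$ as $u\to\infty$, and $\mathcal I_{\rm or}-\mathcal I_{\rm gh}$ is positive definite.*

In regime (b), the marginals of each context are estimated consistently, and yet information is lost in every direction. The proof shows why. A relative perturbation of $\mu_0$ of size $\delta C^u$ changes the law of a batch exactly as an admixture of ghosts with weight $\delta$ would. At the statistical scale $\delta=N^{-1/2}$, this perturbation is a valid probability law as long as $C^u\ll\sqrt N$.

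### 3.4 One pair per context

**Theorem 2 (Generic kernels).** *Suppose no square minor of $k_{\theta_0}$ vanishes. There are constants $c,C>0$ for which the following hold.*

*(a) The parameter $\theta_0$ is regular, and $|\mathcal G(r)|=\binom{m+n-2}{m-1}$ for almost every $r$. The conclusion of Theorem 1(b) holds whenever $b\ge2$, $u\to\infty$ and $u\le c\log N$.*

*(b) If $b=1$, then $\mathcal I_{\rm gh}=0$. Moreover, for every $u$ and every $\theta$ with $|\theta-\theta_0|\le C^{-u-1}$, there is a law $\mu$ on $\Omega$ such that $(\theta,\mu_0)$ and $(\theta_0,\mu)$ give the same distribution of batches.*

Part (b) rules out any one-pair loss whose expectation is uniquely minimized at the true parameter for all marginals. Averaging such a loss over $\mu_0$ and over $\mu$ would give one function two different unique minimizers.

### 3.5 Large batches

Fix a direction $w$. Let $K=\operatorname{Cov}_r(A_1)$ and $D=\operatorname{Cov}_r(V_1)$, and let $\dot K$ be the derivative of $K$ along $w$ at fixed $r$. Define
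$$K_\rho=K+D/\rho,\qquad J_\rho=\frac12\int\operatorname{tr}\big[(K_\rho^{-1}\dot K)^2\big]\,d\mu_0,$$
with $J_0=0$ and $K_\infty=K$.

**Theorem 3 (Spectral gain).** *Let $u=\rho b$ with $\rho\ge0$ fixed. As $b\to\infty$,*
$$w^\top\mathcal I_uw=w^\top\mathcal I_{\rm or}w-J_\infty+J_\rho+o(1).$$
*For $\rho>0$, the exactly unbiased statistic (6) differs from the efficient score $w^\top s_u$ by $o(1)$ in $L^2$.*

Thus unknown marginals cost $J_\infty$ units of information per context, and unpaired data recover $J_\rho$ of them. For small $\rho$ the recovered amount is of order $\rho^2$.

## 4 Examples and Analysis

### 4.1 The size of the plateau

Take the binary model used in PACT: $x,y\in\{-1,1\}$, $S_\theta=\theta xy$ and $\kappa=\tanh\theta_0\neq0$. At uniform marginals the calibrated coupling is $(1+\kappa xy)/4$. Its only ghost is $(1+xy/\kappa)/4$, which has "correlation" $1/\kappa$. As $\mu_0$ concentrates at uniform marginals, (2) gives
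$$\frac{\mathcal I_{\rm gh}}{\mathcal I_{\rm or}}\to1-\frac{b\,\kappa^{2b-2}}{1+\kappa^2+\dots+\kappa^{2b-2}}.$$
For every fixed $b$, this efficiency tends to zero as $|\kappa|\to1$. For $b=2$ it equals $(1-\kappa^2)/(1+\kappa^2)$, twice the efficiency of conditional likelihood. At $b=2$ and $\kappa=0.9$ the three levels are:

| Unpaired data per context | Best efficiency relative to known marginals |
|---|---|
| $u=0$ | 5.2% |
| $1\ll u\le c\log N$ | 10.5% |
| $u\ge C\log N$ | 100% |

### 4.2 Why pooled calibration can hurt

Put $H=K^{-1}\dot KK^{-1}$ and $\alpha=\rho/(1+\rho)$ with $\rho>0$. At fixed $r$, the difference between PACT's pooled batch score and the oracle score converges in law as $b\to\infty$ (Appendix B.7). The mean of the limit corresponds to the bias found by Anonymous (2026). Its variance is
$$\tfrac12(1-2\alpha^2)\operatorname{tr}[(HK)^2]+\tfrac12\alpha^4\operatorname{tr}[(HK_\rho)^2].\tag{3}$$
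Discarding the unpaired data gives $\frac12\operatorname{tr}[(HK)^2]$.

In the binary model at uniform marginals, (3) is the larger of the two exactly when
$$\sum_{\lambda=1\pm\kappa}\lambda^{-4}\left[\Big(\frac{1+\rho\lambda}{1+\rho}\Big)^2-2\lambda^2\right]>0.$$
For each $\rho>0$ this holds when $|\kappa|$ is close to one. It already holds at $\rho=1$, $\kappa=1/2$. Pooling can therefore add noise that remains after its mean is removed.

## 5 Conclusion

When contexts have their own marginals, unpaired data improve relation learning in two stages. The first ends at a limit set by the complex solutions of the Sinkhorn equations. The second reaches the known-marginal bound and requires order $\log N$ unpaired observations per context. Under strong dependence and with few pairs, the second stage can account for almost all of the gain.

# Supplementary Materials

## A Core Estimating Functions

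The estimators in Theorem 1 solve $\bar T_\theta=0$ near $\theta_0$, where $\bar T_\theta$ averages a statistic $T_\theta(B)$ over contexts.

**Exact unbiasedness.** For fixed $u$, take
$$T_\theta=P_\theta\,s_u,\tag{4}$$
where $P_\theta$ is the Euclidean projection onto $\mathcal U_u(\theta)$ in the finite-dimensional space of statistics. On the plateau, apply (4) to a large fixed number of the unpaired observations.

**Exponentially small bias.** Average the first $\lfloor u/2\rfloor$ vectors $V_j$ and project onto $\Omega$ to get $\hat r$. From the other $u'=\lceil u/2\rceil$ vectors, form the average $U_j$ of $(V_{i_1}-\hat r)\otimes\dots\otimes(V_{i_j}-\hat r)$ over distinct indices. Write $s_\theta(r,Z)$ for the oracle score at $\theta$. For a small constant $\eta_0$, take
$$T_\theta=\sum_{j=0}^{L}\frac1{j!}\nabla_r^js_\theta(\hat r,Z)[U_j],\qquad L=\lfloor\eta_0u\rfloor.\tag{5}$$

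**Large batches.** Use $\lceil\sqrt b\rceil$ pairs to form an estimate $\hat r\in\Omega$ in the same way. Let $\Delta'$ be the mean of the other $b'$ vectors $A_t$ minus the mean of the $V_j$. Let $\hat K,\hat D$ be the unbiased sample covariances of these two sets. Take
$$T=w^\top s_0+\frac b2\operatorname{tr}\Big[(K_\rho^{-1}\dot KK_\rho^{-1})(\hat r)\,\Big(\Delta'\Delta'^\top-\frac{\hat K}{b'}-\frac{\hat D}{u}\Big)\Big].\tag{6}$$
The conditional score $s_0$ uses all $b$ pairs. The added term has mean zero under every joint table, so $T\in\mathcal U_u$.

## B Proofs

Constants do not depend on $u$ or $N$. Outside B.7 they may depend on $b$.

### B.1 Means of statistics at complex tables

For a statistic $T$, define
$$f_T(W)=\sum_BT(B)\prod_{t=1}^bW(Z_t)\prod_{j=1}^u(W\mathbf 1)_{\tilde x_j}(W^\top\mathbf 1)_{\tilde y_j},\qquad \|T\|_*=\int|f_T(\Pi(r))|\,d\mu_0(r).$$
The polynomial $f_T$ is homogeneous of degree $b+2u$. At a probability table it equals the mean of $T$. Because ghosts have the true marginals,
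$$f_T(W)=\mathbb E_r[T\lambda_W]\qquad\text{for }W\in\mathcal G(r).\tag{7}$$

We use an elementary inequality. For a real cube $Q$ and a bounded complex set $Q'$, there is a constant $C$ such that every polynomial $P$ satisfies
$$\sup_{Q'}|P|\le C^{1+\deg P}\int_Q|P|.\tag{8}$$
To see this, expand $P$ in orthonormal product Legendre polynomials on $Q$. By their three-term recurrence, those of degree at most $\deg P$ are bounded by $C^{1+\deg P}$ on $Q\cup Q'$. Their number is polynomial in $\deg P$.

**Lemma 1.** *(i) For every bounded subset of $\mathcal V$, there is a constant $C$ such that $|f_T(W)|\le C^{u+1}\|T\|_*$ on that subset, for all $u$ and $T$.*

*(ii) If a real linear functional satisfies $|\mathcal L(T)|\le M\|T\|_*$ for all $T$, then $\mathcal L(T)=\mathbb E[h(r)T]$ for some $h$ with $\|h\|_\infty\le M$.*

*Proof.* (i) The polynomial $P(a,a')=f_T(\operatorname{diag}(a)k\operatorname{diag}(a'))$ has degree at most $2(b+2u)$.

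For positive $(a,a')$, let $\tau$ be the total mass of the scaled table and $r$ its normalized marginals. By uniqueness and smoothness of calibration, $(a,a')\mapsto(r,\tau,\sum_ia_i)$ is a diffeomorphism onto its image. Homogeneity gives $P=\tau^{b+2u}f_T(\Pi(r))$.

Choose a closed cube $Q$ in the positive orthant on which $\tau\le1$ and $g(r)$ is bounded away from zero. A change of variables gives $\int_Q|P|\le C\|T\|_*$. A bounded subset of $\mathcal V$ has bounded factors $(a,a')$, since we may take $|a|=|a'|$. Now apply (8).

(ii) The bound shows that $\mathcal L$ is a well-defined functional of norm at most $M$ on the subspace $\{f_T\circ\Pi\}$ of $L^1(\mu_0)$. Extend it by the Hahn–Banach theorem. ∎

The argument for (i) also shows, at any $\theta$, that $T$ is unbiased if and only if $P$ vanishes identically. Thus $\mathcal U_u(\theta)$ is the kernel of a matrix with analytic entries. Its rank is locally constant outside the zero set of a nonzero analytic function. Such zero sets are Lebesgue null, and only countably many are involved in the definition of regularity. Hence almost every $\theta$ is regular.

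### B.2 Proof that $\mathcal I_u$ increases to $\mathcal I_{\rm gh}$

Regard a function $\phi$ of $Z$ as a vector in $\mathbb R^{(mn)^b}$. It is orthogonal to $\mathcal E_r$ exactly when $\langle\phi,W^{\otimes b}\rangle=0$ for all $W\in\mathcal G(r)$.

**Lemma 2.** *There are polynomial maps $\phi_1(r),\dots,\phi_l(r)$ such that the following holds outside a proper algebraic set of $r$. The set $\mathcal G(r)$ consists of a fixed finite number of points that are locally analytic in $r$, and the vectors $\phi_i(r)$ form a basis of $\mathcal E_r^\perp$.*

*Proof.* The tables of total mass one in $\mathcal V$ form an irreducible complex variety, defined over $\mathbb R$, of dimension $m+n-2$. The marginal map from it is dominant, because every positive $r$ is attained. Its real function field $\mathbb L$ is therefore a finite extension of $\mathbb K=\mathbb R(r)$, of some degree $\nu$.

Take a primitive element $\gamma$. Each entry of $W$ is a polynomial in $\gamma$ with coefficients in $\mathbb K$. After inverting one nonzero polynomial in $r$, the coordinate ring is generated by $\gamma$, and the minimal polynomial of $\gamma$ has invertible discriminant. Away from the zeros of that polynomial, the fiber $\mathcal G(r)$ consists of $\nu$ reduced points. They are locally analytic in $r$ and have distinct values of $\gamma$.

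Write the $\mathbb K$-linear map $\phi\mapsto\langle\phi,W^{\otimes b}\rangle\in\mathbb L$ as a matrix $M(r)$ in the basis $1,\gamma,\dots,\gamma^{\nu-1}$. Evaluation on $\mathcal G(r)$ is $M(r)$ followed by an invertible Vandermonde matrix. So $\mathcal E_r^\perp=\ker M(r)$.

Choose a basis of $\ker M$ over $\mathbb K$ and clear denominators. It specializes to a basis of $\ker M(r)$ outside a proper algebraic set. ∎

Every $T\in\mathcal U_u$ has $f_T=0$ on $\mathcal V$, by Lemma 1. By (7), it is orthogonal to $s-s_{\rm gh}$. Hence $s_u$ is also the projection of $s_{\rm gh}$ onto $\mathcal U_u$. These spaces increase with $u$, so it suffices to approximate each coordinate of $s_{\rm gh}$ by unbiased statistics.

By Lemma 2, such a coordinate equals $\sum_ic_i(r)\phi_i(r)$ with measurable coefficients. Set the coefficients to zero wherever one of them is large, and then approximate them by polynomials in $L^2(\mu_0)$. This gives a polynomial map $\phi(r)$ arbitrarily close to that coordinate in $L^2$. It satisfies $\langle\phi(r),\Pi(r)^{\otimes b}\rangle=0$ for almost every $r$, and so for all $r$ by continuity.

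For $u\ge\deg\phi$, let $\hat\phi$ be the U-statistic in $V_1,\dots,V_u$ with mean $\phi(r)$. Then $\hat\phi(Z)\in\mathcal U_u$, and $\hat\phi(Z)\to\phi(r)(Z)$ in $L^2$ as $u\to\infty$. Therefore $s_u\to s_{\rm gh}$. ∎

### B.3 Proof that the gap is strict

Suppose $w^\top(\mathcal I_{\rm or}-\mathcal I_{\rm gh})w=0$, and let $F=w^\top\nabla_\theta S$. For $\mu_0$-almost every $r$, we then have $w^\top\sigma_W=0$ for all $W\in\mathcal G(r)$. So $\langle F,W\rangle$ is constant on $\mathcal G(r)$.

Its coefficients on $\gamma,\dots,\gamma^{\nu-1}$ are rational functions that vanish on a set of positive measure, so they are zero. Thus $\bar F(r)=\langle F,\Pi(r)\rangle$ is rational. Write $Q\bar F=P$ with polynomials $P$ and $Q\ne0$.

Calibration extends continuously to marginals with zero entries, where it calibrates the corresponding subtable. If $Q$ vanishes on a facet of the product of simplices, so does $P$, and we may divide both by the equation of that facet. Hence $\bar F$ is rational on every facet, and by induction on every face.

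Consider the face belonging to a $2\times2$ subtable with cross-ratio $\psi$. Let $x$ be its first calibrated entry, and let $p,q$ be its first row and column masses. There $\bar F$ equals an affine function of $(p,q)$ plus
$$(F_{11}+F_{22}-F_{12}-F_{21})\,x,\qquad\text{where}\quad x(1-p-q+x)=\psi(p-x)(q-x).$$

If $\psi\ne1$, the discriminant of this quadratic restricts on $p=q$ to $1+4(\psi-1)p(1-p)$, which is not a square. So $x$ is not rational, and the contrast $F_{11}+F_{22}-F_{12}-F_{21}$ is zero.

If $\psi=1$, regularity makes $\psi$ constant in $\theta$. The contrast is a derivative of $\log\psi$, so it is again zero.

All contrasts vanish, so $F$ is additive and $w=0$. ∎

### B.4 Lower bounds in Theorem 1

Let $\mathcal I$ be the information matrix of the regime under consideration. Fix $w\in\mathbb R^d$ and $\eta>0$. We first construct functions $h=h_N$ with
$$\int h\,d\mu_0=0,\qquad\|h\|_\infty=o(\sqrt N),\tag{9}$$
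such that $\xi=\mathbb E[w^\top s-h(r)\mid B]$ is bounded uniformly in $N$ and satisfies $\mathbb E\xi^2\le w^\top\mathcal Iw+\eta$.

**Regime (c).** Take $h=0$.

**Regime (a).** The statistics $\mathbb E[h(r)\mid B]$ with $h$ bounded form a subspace of a finite-dimensional space. Its orthogonal complement is $\{T:\|T\|_*=0\}=\mathcal U_u$. So some bounded $h$ gives $\xi=w^\top s_u$. It is centered because $s$ and $s_u$ are.

**Regime (b).** Write
$$w^\top(s-s_{\rm gh})=\operatorname{Re}\sum_{W\in\mathcal G(r)}c_W(r)\lambda_W$$
with measurable coefficients. Let $\varphi$ equal this function when all $|c_W(r)|$ and all $|W|$ are at most $M$, and let it be zero otherwise. It is bounded, and $\mathbb E_r\varphi=0$ because $1\in\mathcal E_r$. For large $M$,
$$\mathbb E(w^\top s-\varphi)^2\le w^\top\mathcal I_{\rm gh}w+\eta.$$
The choice of $M$ does not depend on $u$.

By (7) and Lemma 1(i), $|\mathbb E[T\varphi]|\le\nu MC^{u+1}\|T\|_*$ for all $T$. Lemma 1(ii) now gives $h$ with
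$$\|h\|_\infty\le\nu MC^{u+1},\qquad\mathbb E[h(r)\mid B]=\mathbb E[\varphi\mid B].\tag{10}$$
Since $u=o(\log N)$, (9) holds. Also $\xi=\mathbb E[w^\top s-\varphi\mid B]$ is uniformly bounded, and Jensen's inequality gives the bound on $\mathbb E\xi^2$.

**The submodel.** Let $\delta=t/\sqrt N$ and consider the parameters $(\theta_0+\delta w,\,(1-\delta h)\mu_0)$. By (9), for each fixed $t$ they eventually lie in the neighborhood in (1).

Given $r$, the law of the unpaired data does not depend on $\theta$. So the likelihood ratio of one batch is
$$\mathbb E\Big[(1-\delta h)\prod_{i=1}^b\frac{\Pi_{\theta_0+\delta w}(r)(Z_i)}{\Pi(r)(Z_i)}\ \Big|\ B\Big]=1+\delta\xi+O\big(\delta^2(1+\|h\|_\infty)\big).$$
The remainder is centered and uniformly $o(N^{-1/2})$.

Pass to a subsequence on which $\mathbb E\xi^2\to j\le w^\top\mathcal Iw+\eta$. The log likelihood ratio of all $N$ batches is then
$$\frac t{\sqrt N}\sum_{c=1}^N\xi(B_c)-\frac{t^2j}2+o_P(1),$$
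and $N^{-1/2}\sum_c\xi(B_c)$ tends in law to $\mathcal N(0,j)$.

We apply the Hájek–Le Cam theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). Under such an expansion, the asymptotic minimax risk for $t$, with a bounded symmetric bowl-shaped loss, is at least the expected loss of $\mathcal N(0,1/j)$. If $j=0$, it is the supremum of the loss.

Every subsequence has a further subsequence of this kind. Letting $\varepsilon\to0$ therefore gives the lower bound $(v^\top w)^2/(w^\top\mathcal Iw+\eta)$. The matrix $\mathcal I$ is invertible, as shown next. Take $w=\mathcal I^{-1}v$ and let $\eta\to0$. ∎

### B.5 Upper bounds in Theorem 1

**Invertibility.** For $b\ge2$, $i\ne i'$ and $j\ne j'$, the swap statistic
$$k_{ij'}k_{i'j}\,\mathbf 1\{Z_1=(i,j),Z_2=(i',j')\}-k_{ij}k_{i'j'}\,\mathbf 1\{Z_1=(i,j'),Z_2=(i',j)\}$$
is unbiased. Its covariance with $w^\top s$ is a positive multiple of $F_{ij}+F_{i'j'}-F_{ij'}-F_{i'j}$. For $w\ne0$, one of these contrasts is nonzero. Hence $\mathcal I_{\rm gh}\succeq\mathcal I_u\succeq\mathcal I_0\succ0$.

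**Solving an estimating equation.** Let $\mathcal I\succ0$. Suppose that for each $\eta>0$ and all small $\varepsilon$, the following hold for large $N$, uniformly over $(\theta,\mu)$ in (1):

1. The matrix $N\,\mathbb E_{\theta,\mu}\bar T_\theta\bar T_\theta^\top$ is within $\eta$ of $\mathcal I$.
2. With probability tending to one, $\|\nabla\bar T_{\theta'}+\mathcal I\|\le\eta$ for all $|\theta'-\theta_0|\le2\varepsilon$.

For small $\eta$, the map $\theta'\mapsto\theta'+\mathcal I^{-1}\bar T_{\theta'}$ then has Lipschitz constant at most $1/2$ on this ball. It moves the true $\theta$ by $o_P(1)$. With probability tending to one it has a unique fixed point $\hat\theta$ in the ball, and
$$|\hat\theta-\theta-\mathcal I^{-1}\bar T_\theta|\le C\eta|\bar T_\theta|.$$
The loss in (1) is bounded, so the risk is at most $v^\top\mathcal I^{-1}v+O(\eta)+o(1)$. It remains to verify conditions 1 and 2.

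**Regimes (a) and (b).** Use (4). By regularity, $P_\theta$ is analytic near $\theta_0$. The statistic $T_\theta$ has mean zero under $(\theta,\mu)$ for every $\mu$. Differentiating this identity gives $\mathbb E\nabla T_{\theta_0}=-\mathbb E\,s_us^\top=-\mathcal I_u$.

Batches take finitely many values, so continuity and the law of large numbers give both conditions with $\mathcal I=\mathcal I_u$. This proves (a).

For (b), keep only $u_0$ unpaired observations per endpoint. This gives the upper bound $v^\top\mathcal I_{u_0}^{-1}v$ for every fixed $u_0$. By B.2, these bounds decrease to $v^\top\mathcal I_{\rm gh}^{-1}v$.

**Regime (c).** Use (5). The oracle score is holomorphic and bounded on a complex neighborhood of $\{\theta_0\}\times\Omega$. Cauchy's estimates bound the Euclidean norm of $\nabla_r^js_\theta/j!$ by $C_1^{j+1}$, for $r\in\Omega$ and complex $\theta$ near $\theta_0$. Enlarge $C_1$ so that the Taylor series represents the score within radius $\varrho=1/(4C_1)$. Take $\eta_0$ small enough that $\sqrt{2L/u'}\le\varrho$.

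Let $U_i^\circ$ be $U_i$ with $\hat r$ replaced by $r$. Terms from different index sets are orthogonal, and $\mathbb E_r|V_1-r|^2\le2$. Therefore
$$\mathbb E_r|U_i^\circ|^2\le2^i\Big/\binom{u'}i\le(2i/u')^i.$$
The binomial expansion of $U_j$ gives
$$\mathbb E_r[U_j\mid\hat r]=(r-\hat r)^{\otimes j},\qquad \mathbb E_r\big[|U_j|^2\mid\hat r\big]^{1/2}\le\big(|r-\hat r|+\sqrt{2j/u'}\big)^j.$$

On the event $|\hat r-r|\le\varrho$, the conditional bias of (5) is a Taylor remainder of size $O(4^{-L})$. On the same event, the $j$th term has $L^2$ norm at most $C_12^{-j}$, and this norm tends to zero for each fixed $j\ge1$.

By Hoeffding's inequality, the complementary event has probability at most $Ce^{-c_0u}$. We always have $|T_\theta|\le C_2^{L+1}$. Decrease $\eta_0$ so that $C_2^{2L}\le e^{c_0u/2}$. Uniformly in $r$, $Z$ and complex $\theta$ near $\theta_0$, we obtain
$$|\mathbb E_r[T_\theta\mid Z]-s_\theta|\le Ce^{-cu},\qquad\mathbb E_r\big[|T_\theta-s_\theta|^2\mid Z\big]\to0.\tag{11}$$
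By Cauchy's formula, the second limit also holds for the supremum of $|\nabla_\theta(T_\theta-s_\theta)|$ over a smaller ball.

Conditions 1 and 2 hold for the oracle score with $\mathcal I=\mathcal I_{\rm or}$. If $u\ge C\log N$ with $C$ large, the bias in (11) is $o(N^{-1/2})$. Both conditions then transfer to (5). This completes the proof of Theorem 1. ∎

### B.6 Proof of Theorem 2

We use two standard facts (Bruns & Vetter, 1988; Bruns & Herzog, 1993).

- The $2\times2$ minors generate the ideal of $m\times n$ matrices of rank at most one. The quotient is a Cohen–Macaulay domain of dimension $m+n-1$ and degree $\binom{m+n-2}{m-1}$.
- A standard graded Cohen–Macaulay algebra is free over the polynomial ring generated by any linear system of parameters. Its rank is its degree. Any homogeneous lift of a basis of the quotient by these parameters is a module basis.

After rescaling coordinates by $k$, the first fact applies to the coordinate ring $R$ of $\mathcal V$. Let $\ell$ be a basis of the $(m+n-1)$-dimensional space of linear forms spanned by the row and column sums.

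We claim that $\ell$ vanishes on $\mathcal V$ only at zero. Suppose $a,a'$ have nonempty supports $X,Y$ and all marginals vanish. Then $k_{X,Y}\,a'_Y=0$ and $a_X^\top k_{X,Y}=0$. So the submatrix $k_{X,Y}$ has neither full column rank nor full row rank, and its maximal minors vanish. This contradicts the hypothesis.

Thus $\ell$ is a system of parameters, and $R$ is free over $\mathbb C[\ell]$. Choose a homogeneous basis $e_1,\dots,e_\nu$. The defining ideal has no linear elements, so the basis can include $1$ and all $W_{ij}$ with $i<m$, $j<n$.

**(a)** The generic fiber is reduced by the proof of Lemma 2, so it has $\nu=\binom{m+n-2}{m-1}$ points.

Let $\mathcal P_u\subset\mathbb C[\ell]$ be spanned by products of $u$ row sums and $u$ column sums. The complexified image of $T\mapsto f_T|_{\mathcal V}$ is
$$\mathcal P_uR_b=\bigoplus_i\mathcal P_u\,\mathbb C[\ell]_{b-\deg e_i}\,e_i,$$
where subscripts on $R$ and $\mathbb C[\ell]$ denote homogeneous components. The degrees of the $e_i$ are determined by the Hilbert series of $R$, which does not depend on $k$. So $\dim\mathcal U_u$ is the same for all kernels without vanishing minors, and $\theta_0$ is regular.

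By the claim and compactness, $|W|\le C|\ell(W)|$ on the closed cone $\mathcal V$. All ghosts over $\Omega$ therefore lie in one bounded set. The constant $C$ in (10) is then independent of $M$, and (9) holds whenever $u\le c\log N$ with $c\log C<1/2$. The rest of B.4 and B.5 is unchanged.

**(b)** The module basis specializes to a basis of the functions on a generic fiber. In particular, $1$ and the entries $\omega=(W_{ij})_{i<m,j<n}$ are linearly independent on $\mathcal G(r)$. Hence $\mathcal G(r)$ affinely spans all tables with marginals $r$.

When $b=1$, the table $\Pi(r)(1+w^\top s)$ has marginals $r$. So $w^\top s\in\mathcal E_r$, and $\mathcal I_{\rm gh}=0$.

Tables of total mass one have affine coordinates $(r,\omega)$. For $b=1$,
$$f_T=c_0(r)+\langle c_1(r),\omega\rangle,$$
where $c_0,c_1$ are polynomials of degree at most $2u+1$. On a small closed cube of generic $r$, affine spanning and continuity give
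$$|c_1(r)|\le C\max_{W\in\mathcal G(r)}|f_T(W)|.$$
Lemma 1(i) and (8) then give $\sup_\Omega|c_1|\le C^{u+1}\|T\|_*$. Therefore, for $\theta$ near $\theta_0$ and a larger $C$,
$$|\mathbb E_{\theta,\mu_0}T-\mathbb E_{\theta_0,\mu_0}T|\le|\theta-\theta_0|\,C^{u+1}\|T\|_*.$$

By Lemma 1(ii), the difference of means equals $\mathbb E[hT]$ for some $h$ with $\|h\|_\infty\le|\theta-\theta_0|C^{u+1}\le1$. Taking $T=1$ shows that $h$ is centered. Then $\mu=(1+h)\mu_0$ is the required law. ∎

### B.7 Proof of Theorem 3 and Equation (3)

In this section $s$ and $s_0$ denote their components along $w$. Write
$$z=\bar A-r,\qquad\tilde z=\bar V-r,\qquad\Delta=z-\tilde z.$$
Note that $\Delta$ is a statistic.

The optimal value $\Phi_\theta(r)$ of the calibration problem has Hessian $D^{-1}-K^{-1}$ in $r$ (Anonymous, 2026, Equation 25). Its derivative along $w$ is $\bar F(r)=\langle F,\Pi(r)\rangle$. Hence $\nabla^2\bar F=K^{-1}\dot KK^{-1}=H$. Put
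$$Q=\tfrac12\big(b\,z^\top Hz-\operatorname{tr}HK\big).$$

**Step 1: the conditional score.** We show that, uniformly in $r\in\Omega$,
$$s=s_0+Q+O_{L^2}(b^{-1/2}).\tag{12}$$

On positive probability tables $\pi$, with marginals $r(\pi)$, consider $\Psi(\pi)=\langle F,\pi\rangle-\bar F(r(\pi))$. This function vanishes on the model. The model is cut out, with independent differentials, by the quadrics
$$\chi_{ij}=k_{in}k_{mj}\pi_{ij}\pi_{mn}-k_{ij}k_{mn}\pi_{in}\pi_{mj},\qquad i<m,\ j<n.$$
By Hadamard's lemma and a partition of unity, $\Psi=\sum\Psi_{ij}\chi_{ij}$ with smooth coefficients near $\Pi(\Omega)$.

Fix $r$ and replace each $\Psi_{ij}$ by its affine approximation at $\Pi(r)$. The resulting cubic polynomial vanishes on the model and agrees with $\Psi$ to second order at $\Pi(r)$. Its U-statistic $U$ in the $b$ pairs belongs to $\mathcal U_0$.

The first derivative of $\Psi$ in the direction $\delta_{Z_t}-\Pi(r)$ is the residual of $F(Z_t)$ after regression on $A_t$. This residual is the oracle score of that pair. Hoeffding's decomposition therefore gives
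$$bU=s-\frac1{2(b-1)}\sum_{t\ne t'}(A_t-r)^\top H(A_{t'}-r)+O_{L^2}(b^{-1/2})=s-Q+O_{L^2}(b^{-1/2}).$$
Condition on the row and column counts. This sends $U$ to zero and $s$ to $s-s_0$, and it fixes $Q$. Equation (12) follows.

Since $s_0\in\mathcal U_u$,
$$w^\top(\mathcal I_{\rm or}-\mathcal I_u)w=\operatorname{dist}(s,\mathcal U_u)^2=\operatorname{dist}(Q,\mathcal U_u)^2+o(1).\tag{13}$$
The central limit theorem for bounded vectors, with convergence of moments, gives $\mathbb EQ^2\to J_\infty$. This settles $\rho=0$, where $Q\perp\mathcal U_0$.

**Step 2: splitting $Q$.** Let $\rho>0$, and let $L_r(B)$ be the likelihood of a batch. Its score in $r$ and the covariance of that score are
$$\zeta=bK^{-1}z+uD^{-1}\tilde z,\qquad\Lambda=bK^{-1}+uD^{-1}.$$
Direct calculation gives $\operatorname{Cov}_r(\zeta,\Delta)=0$ and $z=KK_\rho^{-1}\Delta+\Lambda^{-1}\zeta$. So $Q=Q_1+Q_2+Q_3$, where
$$Q_1=\tfrac12\operatorname{tr}\big[K_\rho^{-1}\dot KK_\rho^{-1}(b\Delta\Delta^\top-K_\rho)\big],$$
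$$Q_2=\zeta^\top M(r)\Delta,\qquad M=b\Lambda^{-1}HKK_\rho^{-1},$$
$$Q_3=\tfrac b2\operatorname{tr}\big[\Lambda^{-1}H\Lambda^{-1}(\zeta\zeta^\top-\Lambda)\big].$$
The matrix $M$ is bounded and does not depend on $b$.

**Step 3: projecting the three terms.** The added term in (6) is unbiased. It differs from $Q_1$ by $o(1)$ in $L^2$, because $b'/b\to1$ and $\hat r,\hat K,\hat D$ converge in every $L^p$.

For $Q_2$, let $\tilde M$ be smooth and compactly supported in $\{g>0\}$. For each batch, $\int\operatorname{div}_r(L_r\tilde M\Delta)\,dr=0$. It follows that
$$\big[\zeta^\top\tilde M\Delta+\operatorname{div}_r(\tilde M\Delta)\big]/g$$
is orthogonal to every statistic. Its second term is $O_{L^2}(b^{-1/2})$. Since $g$ is continuous, we can make $\tilde M/g$ arbitrarily close to $M$ in $L^2(\mu_0)$. Also $\mathbb E_r|\zeta|^2|\Delta|^2$ is uniformly bounded. So the projection of $Q_2$ onto $\mathcal U_u$ tends to zero.

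For $Q_3$, differentiate $\sum_BT(B)L_r(B)=0$ twice in $r$. This shows that every unbiased $T$ is orthogonal, at each $r$, to the entries of
$$\nabla_r^2L_r/L_r=\zeta\zeta^\top-\Lambda+O_{L^2}(\sqrt b).$$
The coefficient matrix in $Q_3$ is $O(1/b)$, so its projection also tends to zero.

The projection of $Q$ is therefore $Q_1+o_{L^2}(1)$, and $\mathbb EQ_1^2\to J_\rho$. With (12) and (13), this proves both claims of Theorem 3. ∎

**Equation (3).** PACT's pooled marginals are $\hat r=\bar A-\alpha\Delta$. By Equation 17 of Anonymous (2026), its batch score is
$$\sum_tF(Z_t)-b\bar F(\hat r)-b(\bar A-\hat r)^\top\nabla\bar F(\hat r)=s-\tfrac b2z^\top Hz+\tfrac b2\alpha^2\Delta^\top H\Delta+o_P(1).$$
The vector $\sqrt b(z,\Delta)$ has a Gaussian limit with covariances $K$ and $K_\rho$ and cross-covariance $K$. The variance formula for Gaussian quadratic forms gives (3).

## C Discussion and Limitations

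**When the plateau matters.** The minimax results concern contexts with different marginals. If all batches are known to share the same marginals, they can be pooled and the obstruction disappears. Theorem 3 shows that the total value of unpaired data stays bounded per context as $b$ grows. The plateau therefore matters most when pairs are few or dependence is strong.

**What remains open.** The results assume finite supports, correct specification, and marginals bounded away from zero. The estimator (4) is valid for every mixing law, but its optimal weights are tuned at $(\theta_0,\mu_0)$, and we make no claim about its cost for large alphabets. We determine the order of the transition between the plateau and the known-marginal bound. We do not determine the variance inside the window $c\log N<u<C\log N$, or the counterpart of (2) on continuous outcome spaces.
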